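\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Reg}{\operatorname{Regret}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Online Learning for Hidden Loss Spaces:\\ Minimax Regret for Bounded Max Norm and Approximate Rank}
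\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the $N\times T$ loss matrix is known to be structured, but the embedding or subspace that carries the structure is hidden. For losses that are inner products of hidden vectors of bounded length (bounded max norm), we determine the minimax regret up to a universal constant for all $N$ and $T$. For unit vectors it is $\Theta(\sqrt{T\ln N}/\ln\ln N)$ over long horizons, and $(\pi+o(1))T/\ln T$ when $N$ is unrestricted. For losses within $\epsilon$, entrywise, of a hidden $d$-dimensional subspace and $T\ge\ln N$, it is $\min\{\sqrt{T\ln N},\,\sqrt{dT}+\epsilon\sqrt{dT\ln N}\}$ up to powers of $\ln\ln N$. Hiding the subspace thus multiplies the noise by $\sqrt d$. We obtain the rate, to the same accuracy, for every profile of low-rank approximation errors. These results answer the max-norm and approximate-rank questions of Hazan, Koren, Livni and Mansour (2016). We also give an exact formula for the minimax regret of every convex class of loss matrices as $N\to\infty$.
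\end{abstract}

\section{Introduction}

A learner who follows the advice of $N$ experts for $T$ rounds can guarantee regret $O(\sqrt{T\ln N})$, and no better in general \citep{PLG}. Geometric structure in the losses can remove the dependence on $N$. \citet{BGS} show how to exploit a sum of known structures, such as a subspace plus noise, by adding up their regularizers. The regularizers are built from the subspace itself, and that paper leaves open what can be done when the subspace is not known.

This case is the natural one for latent factor models, whose factors are not observed. It was first studied by \citet{HKLM}. They showed that if the loss matrix has rank exactly $d$, regret independent of $N$ is still possible. For i.i.d.\ losses they showed much more. If the matrix is within $\epsilon$ of rank $d$ in every entry, then following the leader has regret $O(\sqrt{dT}+\epsilon\sqrt{T\ln N})$. The same argument gives $O(\gamma\sqrt T)$ if the matrix has max norm $\gamma$, the standard convex surrogate for rank. Both bounds are also attainable for adversarial losses if the structure is revealed. They asked whether approximate rank and max norm control the regret when the losses are adversarial \emph{and} the structure is hidden.

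We determine the minimax regret in both problems. In each, the i.i.d.\ bound fails by a power of $\ln N$.

\paragraph{Our Results and Techniques:}
Table~\ref{tab} shows the rates over long horizons. The theorems cover all $N$ and $T$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Loss Matrix} & \textbf{Structure Known} & \textbf{Structure Hidden (this paper)}\\ \hline
Max norm $\gamma\in[1,\ln\ln N]$ & $O(\gamma\sqrt T)$ & $\Theta\big(\gamma\sqrt{T\ln N}/\ln\ln N\big)$\\ \hline
Rank $d$ + entrywise noise $\epsilon$ & $O(\sqrt{dT}+\epsilon\sqrt{T\ln N})$ & $\widetilde\Theta\big(\sqrt{dT}+\epsilon\sqrt{dT\ln N}\big)$\\ \hline
Rank-$j$ error $(j+1)^{-\beta}$, $\beta\in[\frac12,1]$ & $\widetilde O(\sqrt T)$ & $\widetilde\Theta\big(\sqrt T\,(\ln N)^{1-\beta}\big)$\\ \hline
\end{tabular}
\caption{Regret for $T\ge\ln N(\ln\ln N)^2$. All rates are capped at $\sqrt{T\ln N}$. A tilde hides only powers of $\ln\ln N$.}
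\label{tab}
\end{table}

The main result, Theorem~\ref{thm:main}, gives the max-norm rate up to a universal constant. The algorithm behind it predicts each loss vector from the earlier ones by ridge regression, and averages the predictions over about $\ln\ln N$ values of the ridge parameter. The error in an entry is bounded by the product of a column leverage and a row leverage. Both telescope into a log-determinant, and the log-determinants of all scales together cost only one trace norm. This is the source of the factor $1/\ln\ln N$.

Theorem~\ref{thm:width} treats every profile of low-rank approximation errors. Its algorithm grows a chain of subspaces online and needs no knowledge of the profile. Theorem~\ref{thm:convex} shows that, for any convex class and $N\to\infty$, the minimax regret equals the height of the tallest staircase matrix in the class. Staircases also give all of our lower bounds.

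\textbf{Related work.} For exact rank $d$, \citet{KL} improved the $O(d\sqrt T)$ bound of \citet{HKLM} to $\sqrt{dT}$ up to a logarithmic factor. We use their quadratic regularizer in Section~\ref{sec:width}. For approximate rank, \citet{CM} obtained regret $\epsilon T+(c/\epsilon)^d+\sqrt{(c/\epsilon)^dT}$ up to logarithms, and asked whether the exponential dependence on $d$ is needed. Corollary~\ref{cor:rank} shows that it can be removed, at the necessary price of multiplying $\epsilon$ by about $\sqrt d$. \citet{FRS} give max-norm and approximate-rank bounds for a supervised variant of the problem. Their bounds go through the UMD constant of $\ell_\infty^N$ and so carry factors of $\ln N$, which is the quantity at stake here.

The calibration algorithm of \citet{FGMS} does not depend on the norm, so best-responding to it gives $o(T)$ regret for bounded max norm, uniformly in $N$. \citet{FM} use harmonic weights to reach Euclidean calibration error $O(T/\ln T)$. Corollary~\ref{cor:pi} also uses harmonic weights, and we do not claim the order of its upper bound as new. Bounds of this order do not improve on exponential weights over long horizons.

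Our adversaries descend from the branching and halving constructions of \citet{GCGM} and \citet{CM}, combined with the random sign blocks of \citet{BPS}. The logarithmic max norm of triangular matrices is classical \citep{Mathias}, and the passage from max norm to approximate rank is standard \citep{ALSV}. Greedy subspace selection in Banach spaces is known to lose the square root of the dimension \citep{DPW}, and Lemma~\ref{lem:greedy} is a statement of that type. Adding a second-order correction to the losses is a device of \citet{HK} and \citet{SL}.

\section{Notation and Preliminaries}

Throughout, $N\ge2$, $T\ge1$, $[k]=\{1,\dots,k\}$, and
\[
n=\min\{T,\lfloor\log_2N\rfloor\},\qquad \Lambda=2+\lceil\log_2 n\rceil .
\]
If $n<T$ then $\ln N\le 2n$. All implied constants are universal. We write $\Delta_N$ for the probability simplex, $e_i$ for its vertices, and $B_G(p,q)=G(p)-G(q)-\ip{\nabla G(q)}{p-q}$ for the Bregman divergence of $G$.

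Let $f_1,f_2,\dots$ be vectors in a space with a Euclidean seminorm $|\cdot|$, and let $\mathrm{Gr}_t$ be the Gram matrix of the first $t$ of them. For $\lambda>0$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
\frac{\det(I+\lambda^{-2}\mathrm{Gr}_t)}{\det(I+\lambda^{-2}\mathrm{Gr}_{t-1})}
=1+\min_{a\in\R^{t-1}}\Big\{\|a\|_2^2+\lambda^{-2}\Big|f_t-\sum_{s<t}a_sf_s\Big|^2\Big\}.
\end{equation}

\subsection{Max Norm and Approximation Errors}

The \emph{max norm}, or $\gamma_2$ norm, of $L\in\R^{N\times T}$ is
\[
\|L\|_{\max}=\min\Big\{\max_i\|u_i\|_2\cdot\max_t\|v_t\|_2 \;:\; L_{it}=\ip{u_i}{v_t}\text{ for all }i,t\Big\},
\]
with no restriction on the dimension of the vectors. For $\mu\in\R_+^N$ let $D_\mu=\operatorname{diag}(\mu)$. The trace norm of a product is at most the product of the Frobenius norms, so
\begin{equation}\label{eq:trace}
\|D_\mu^{1/2}L\|_{\rm tr}\le\|L\|_{\max}\sqrt{\|\mu\|_1T}.
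\end{equation}
For $j\ge0$, the \emph{rank-$j$ error} of $L$ is $\epsilon_j(L)=\min_{\operatorname{rank}L'\le j}\max_{i,t}|L_{it}-L'_{it}|$. Neither $\|L\|_{\max}$ nor $\epsilon_j(L)$ increases when rows or columns are deleted, repeated, reordered, or multiplied by $0$ or $-1$.

\subsection{Problem setup}

In round $t$ the learner picks $p_t\in\Delta_N$ as a function of $\ell_1,\dots,\ell_{t-1}$, and then observes $\ell_t\in[-1,1]^N$. The loss matrix $L$ has columns $\ell_1,\dots,\ell_T$. For a set $\cM$ of loss matrices,
\[
\Reg=\sum_{t=1}^T\ip{p_t}{\ell_t}-\min_{i}\sum_{t=1}^T\ell_t(i),\qquad
V(\cM)=\inf_{\text{learners}}\ \sup_{L\in\cM}\Reg .
\]
The learner knows $\cM$, but is never shown a factorization or an approximation of $L$. Exponential weights and the trivial bound $2T$ give $V(\cM)=O(\sqrt{nT})$ for every $\cM$. Our two main classes are
\begin{align*}
\cB_\gamma&=\{L\in[-1,1]^{N\times T}:\|L\|_{\max}\le\gamma\},\\
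\cW_w&=\{L\in[-1,1]^{N\times T}:\epsilon_j(L)\le w_j\text{ for all }j\},
\end{align*}
where $\gamma\ge1$ and $w$ is a \emph{profile}, meaning a sequence $1=w_0\ge w_1\ge\dots\ge0$. The case $\gamma<1$ reduces to $\gamma=1$ by scaling. Our lower bounds draw $L$ independently of the learner, so they also hold for randomized learners and oblivious adversaries.

\subsection{Follow the Regularized Leader}

Both of our algorithms add a growing regularizer to the entropy. We use the following standard bound, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ftrl}
Let $0\le G_1\le\dots\le G_{T+1}$ be convex and continuously differentiable on $\Delta_N$. Let $\eta\in(0,\infty]$ and $f_1,\dots,f_T\in\R^N$, and let
\begin{equation}\label{eq:ftrl}
p_t\in\operatorname*{argmin}_{p\in\Delta_N}\Big\{\sum_{s<t}\ip{f_s}{p}+\frac1\eta\KL(p\,\|\,\mathrm{uniform})+G_t(p)\Big\}.
\end{equation}
Then for every $i$,
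\[
\sum_t\big(\ip{f_t}{p_t}-f_t(i)\big)\le\frac{\ln N}\eta+G_{T+1}(e_i)
+\sum_t\sup_{p\in\Delta_N}\Big\{\ip{f_t}{p_t-p}-\frac1\eta\KL(p\|p_t)-B_{G_t}(p,p_t)\Big\}.
\]
Terms containing $1/\eta$ are omitted when $\eta=\infty$. Moreover, if $\eta<\infty$ and $\eta g(i)\ge-1$ for all $i$, then for all $p,q\in\Delta_N$,
\begin{equation}\label{eq:ent}
\ip{g}{q-p}-\frac1\eta\KL(p\|q)\le\eta\sum_iq(i)g(i)^2 .
\end{equation}
\end{lemma}

\section{Online Learning for Convex Classes}\label{sec:convex}

We begin with unboundedly many experts, where the game can be solved exactly.

\begin{definition}
A \textbf{convex class} is a nonempty set $\cM$ of matrices with $T$ columns and entries in $[-1,1]$, such that $\cM$ is closed under deleting, repeating and reordering rows, and the set $\cM_N$ of its members with $N$ rows is convex for each $N$.

A \textbf{staircase} is a $(T+1)\times T$ matrix $M$ with $M_{jt}=M_{T+1,t}$ whenever $j>t$. Its \textbf{height} is
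\[
\hgt(M)=\sum_{t=1}^T\Big(\min_{j\le t}M_{jt}-M_{T+1,t}\Big).
\]
\end{definition}

\begin{theorem}[\textbf{Staircase Formula}]\label{thm:convex}
For a convex class $\cM$, let $H$ be the supremum of the heights of the staircases in $\cM$. Then $V(\cM_N)\le H$ for all $N$, and $V(\cM_N)\ge H-2T/K$ whenever $K$ is a positive integer with $K^T\le N$. In particular, $\lim_{N\to\infty}V(\cM_N)=H$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The set of learners is a product of simplices and hence compact. The regret on a fixed $L$ is continuous and affine on this set. By the finite intersection property it suffices to attain regret $H$ on each finite subset of $\cM_N$. By the minimax theorem it then suffices to attain expected regret $H$ when $L$ has a known, finitely supported distribution.

Let $i^*=i^*(L)$ be a best expert. For $j\in[T+1]$ let $q_j\in\Delta_N$ be the conditional law of $i^*$ given $\ell_1,\dots,\ell_{j-1}$, as in the analysis of Thompson sampling \citep{RVR}. Put $M_{jt}=\E\ip{q_j}{\ell_t}$. This matrix is the mean of a random matrix whose $j$th row is a row of $L$ drawn from $q_j$, so $M\in\cM$. For $j>t$, the column $\ell_t$ is among those conditioned on, so $M_{jt}=\E\ell_t(i^*)$. Hence $M$ is a staircase. In round $t$, play $q_j$ for an index $j\le t$ that minimizes $M_{jt}$. The expected regret is $\hgt(M)\le H$.

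\emph{Lower bound.} Fix a staircase $M\in\cM$. Index the experts by strings $i\in[K]^T$, with repetitions if $N>K^T$. Draw $\sigma\in[K]^T$ uniformly. Let $\tau(i)$ be the first position at which $i$ and $\sigma$ differ, with $\tau(\sigma)=T+1$. Set $\ell_t(i)=M_{\tau(i),t}$, so that $L\in\cM_N$. Since $M$ is a staircase, $\ell_t$ depends only on $\sigma_1,\dots,\sigma_t$. Given $\sigma_1,\dots,\sigma_{t-1}$, every expert has $\tau(i)\le t$ with probability at least $1-1/K$. The learner's expected loss in round $t$ is therefore at least $\min_{j\le t}M_{jt}-2/K$, while expert $\sigma$ loses $M_{T+1,t}$.
\end{proof}

\begin{corollary}\label{cor:pi}
For $T\ge2$ and all $N$, $V(\cB_\gamma)=O(\gamma T/\ln T)$. For fixed $\gamma$ and $T\to\infty$,
\[
\sup_NV(\cB_\gamma)=(\pi+o(1))\,\frac{\gamma T}{\ln T}.
\]
\end{corollary}

\begin{proof}
The sets $\cB_\gamma$, taken over all $N$, form a convex class. Let $M$ be a staircase in it, and let $K=\lceil T/\ln^2T\rceil\ge2$. Define
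\[
A_{jt}=\frac{(1-|u|/K)_+}{u},\qquad u=t-j+\tfrac12,
\]
in the columns $K\le t\le T+1-K$, and $A_{jt}=0$ in the remaining columns, of which there are at most $2K$. By Hilbert's inequality, the matrix with entries $1/(t-j+\frac12)$ has operator norm at most $\pi$. The function $(1-|u|/K)_+$ is a characteristic function, so multiplying the entries by it amounts to averaging over multiplications by diagonal unitary matrices on the two sides. Hence $\|A\|_{\rm op}\le\pi$, and \eqref{eq:trace} gives $\sum_{j,t}A_{jt}M_{jt}\le\pi\gamma(T+1)$.

In a nonzero column of $A$, the entries with $j\le t$ are nonnegative and sum to $h=\sum_{l=1}^K(l-\frac12)^{-1}-1\ge\ln K$. The entries with $j>t$ sum to $-h$. That column thus contributes at least $h(\min_{j\le t}M_{jt}-M_{T+1,t})$. It follows that $\hgt(M)\le\pi\gamma(T+1)/\ln K+4K$, which gives both upper bounds.

Conversely, $M_{jt}=\theta\operatorname{sign}(t-j+\frac12)$ is a staircase of height $2\theta T$. Expand it in the characters of $\mathbb Z_{2T}$, as a function of $t-j\in\{-T,\dots,T-1\}$. Its max norm is at most the sum of the absolute values of the coefficients, which is
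\[
\frac\theta T\sum_{0<k<2T,\ k\text{ odd}}\frac1{\sin(\pi k/2T)}=\theta\Big(\frac2\pi\ln T+O(1)\Big).
\]
We may therefore take $\theta=(\pi/2-o(1))\gamma/\ln T$.
\end{proof}

\section{Online Learning for Losses of Bounded Max Norm}\label{sec:max}

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
For all $N\ge2$, $T\ge1$ and $\gamma\ge1$, with $\delta=\min\{1,\gamma/\Lambda\}$,
\[
V(\cB_\gamma)=\Theta\Big(\min\big\{\delta T,\ n+\delta\sqrt{nT}\big\}\Big).
\]
\end{theorem}

There are three regimes. The regret is of order $\delta T$ for $T\le n/\delta$, of order $n$ for $n/\delta\le T\le n/\delta^2$, and of order $\delta\sqrt{nT}$ afterwards. We prove the upper bound in this section and the lower bound in Section~\ref{sec:lb}.

\begin{remark}
By Grothendieck's inequality, the convex hull of the rank-one sign matrices contains $\frac12\cB_1$. So no convex constraint that admits all of these matrices improves on the generic bound $\sqrt{nT}$ by more than a factor $O(\Lambda)$. The max norm attains this factor over long horizons.
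\end{remark}

\subsection{The Algorithm}

Let $L_t$ consist of the first $t$ columns of $L$, and let $z_{t,i}=(\ell_1(i),\dots,\ell_{t-1}(i))$ be the history of expert $i$. For weights $\mu\in\R_+^N$ and a scale $\lambda>0$, define
\begin{align}
x_\lambda(\mu,t)&=\min_{a\in\R^{t-1}}\Big\{\|a\|_2^2+\lambda^{-2}\sum_i\mu(i)\big(\ell_t(i)-\ip a{z_{t,i}}\big)^2\Big\},\label{eq:ridge}\\
\Psi_\lambda(\mu,t)&=\ln\det\big(I+\lambda^{-2}L_t^\top D_\mu L_t\big)=\sum_{s\le t}\ln\big(1+x_\lambda(\mu,s)\big).\label{eq:psi}
\end{align}
The last equality follows from \eqref{eq:schur}. Both functions are nondecreasing in $\mu$, and $\Psi_\lambda$ is nondecreasing in $t$.

Fix an integer $J\ge1$ with $\gamma^2T\ge8J^22^J$, and set
\[
m=\frac{\gamma^2T}{J^2},\qquad \cS=\Big\{\frac m2,\frac m4,\dots,\frac m{2^J}\Big\},\qquad
\kappa=\sqrt{\frac m{2^J}},\qquad \eta=\min\Big\{\frac1{12},\sqrt{\frac{\ln N}{1880\,m}}\Big\}.
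\]
Thus $8\le\kappa^2\le\lambda\le m$ for every $\lambda\in\cS$. Let $\phi(x)=\min\{1,x\}$, let $\clip$ be the projection of $\R$ onto $[-1,1]$, and let $Z$ denote a standard Gaussian vector.

The regularizer is the relative entropy of a blurred history. Let $P_{t,p}$ be the law of $z_{t,i}+\kappa Z$ when $i\sim p$ independently of $Z$. Put $G_1=0$ and
\[
G_t(p)=\kappa\,\KL\big(P_{t,p}\,\|\,\mathcal N(0,\kappa^2I_{t-1})\big).
\]
Since $P_{t,p}$ is linear in $p$, the function $G_t$ is convex, with $B_{G_t}(p,q)=\kappa\KL(P_{t,p}\|P_{t,q})$. Differentiation under the integral is valid because the logarithms of the density ratios grow at most linearly. By data processing, $G_t\le G_{t+1}$. Finally, $G_{T+1}(e_i)=\|z_{T+1,i}\|_2^2/(2\kappa)\le T/(2\kappa)$.

\begin{algorithm}[h]
\caption{\textbf{Multiscale Ridge Weights}}\label{alg:max}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\mu_1=0\in\R^N$
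\FOR{$t=1,\dots,T$}
\STATE Play $p_t$ given by \eqref{eq:ftrl} with $f_s=\ell_s+8\eta c_s$, and observe $\ell_t$
\STATE For $\lambda\in\cS$, let $a_t^\lambda$ be the minimizer in \eqref{eq:ridge} for the weights $\mu_t$
\STATE Predictor: $h_t(z)=\frac1J\sum_{\lambda\in\cS}\clip\ip{a_t^\lambda}{z}$
\STATE Residual: $\rho_t(i)=\ell_t(i)-\E\,h_t(z_{t,i}+\kappa Z)$
\STATE Correction: $c_t(i)=\min\big\{4,\ \frac1J\sum_{\lambda\in\cS}\lambda\,\phi\big(x_\lambda(\mu_t+me_i,t)\big)\big\}$
\STATE Update: $\mu_{t+1}(i)=\mu_t(i)+p_t(i)\rho_t(i)^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:max}, the regularizer $G_t$ pays for the predicted part of $\ell_t$ and the entropy pays for the residual. The correction lets us charge part of the residual to the fixed comparator, along which it can be summed. The algorithm involves Gaussian integrals, and we do not analyze its running time.

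\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

Fix $L\in\cB_\gamma$. The first lemma says that all scales share one budget.

\begin{lemma}\label{lem:scales}
For every $\mu\in\R_+^N$, $\displaystyle\ \frac1{J\ln2}\sum_{\lambda\in\cS}\lambda\,\Psi_\lambda(\mu,T)\le10\sqrt{m\|\mu\|_1}$.
\end{lemma}

\begin{proof}
The intervals $(\lambda/2,\lambda]$, $\lambda\in\cS$, are disjoint. Hence for $\nu\ge0$,
\[
\sum_{\lambda\in\cS}\lambda\ln(1+\nu^2/\lambda^2)\le2\int_0^\infty\ln(1+\nu^2/u^2)\,du=2\pi\nu .
\]
Sum over the singular values $\nu$ of $D_\mu^{1/2}L$ and apply \eqref{eq:trace}. It remains to note that $\gamma\sqrt T/J=\sqrt m$ and $2\pi/\ln2<10$.
\end{proof}

Next we bound the residual by a column term and a row term. Define
\[
A_t^\lambda=I+\lambda^{-2}L_{t-1}^\top D_{\mu_t}L_{t-1},\qquad y_t^\lambda(i)=z_{t,i}^\top(A_t^\lambda)^{-1}z_{t,i}.
\]

\begin{lemma}\label{lem:entry}
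For all $t$ and $i$, $\displaystyle\ \rho_t(i)^2\le c_t(i)+\frac1J\sum_{\lambda\in\cS}\lambda\,\phi\Big(\frac{\rho_t(i)^2y_t^\lambda(i)}{\lambda^2}\Big)$.
\end{lemma}

\begin{proof}
Fix $t,i,\lambda$, and drop these indices from $a,A,z,y,\rho$. Put
\[
x=x_\lambda(\mu_t,t),\qquad x'=x_\lambda(\mu_t+me_i,t),\qquad r=\ell_t(i)-\ip az .
\]
For the weights $\mu_t$, the objective in \eqref{eq:ridge} takes the value $x+b^\top Ab$ at $a+b$. Therefore
\[
x'-x=\min_b\Big\{b^\top Ab+\frac m{\lambda^2}\big(r-\ip bz\big)^2\Big\}=\frac{r^2}{y+\lambda^2/m}.
\]
As $\lambda\le m$, this gives $r^2\le(x'-x)(y+\lambda)$. We also have $\kappa^2\|a\|_2^2\le\lambda x$.

Let $\omega_\lambda=|\ell_t(i)-\E\clip\ip a{z+\kappa Z}|$, which is at most $2$. Clipping does not increase the distance to $\ell_t(i)\in[-1,1]$, so
\[
\omega_\lambda^2\le r^2+\kappa^2\|a\|_2^2\le x'(y+\lambda)=(\lambda x')(1+y/\lambda).
\]
By the AM--GM inequality, $2|\rho|\omega_\lambda\le\lambda x'+\rho^2+\rho^2y/\lambda$. Since also $2|\rho|\omega_\lambda\le8\le\lambda$, we may truncate the first and last terms at $\lambda$:
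\[
2|\rho|\omega_\lambda\le\rho^2+\lambda\phi(x')+\lambda\phi(\rho^2y/\lambda^2).
\]
Average over $\lambda$ and use $|\rho|\le\frac1J\sum_\lambda\omega_\lambda$. This proves the claim with $\frac1J\sum_\lambda\lambda\phi(x')$ in place of $c_t(i)$. That term may be truncated at $4$ because $\rho^2\le4$.
\end{proof}

Write $\bar\mu=\|\mu_{T+1}\|_1=\sum_{t,i}p_t(i)\rho_t(i)^2$ and $\bar c=\sum_t\ip{p_t}{c_t}$.

\begin{lemma}\label{lem:sums}
We have $\bar\mu\le\bar c+10\sqrt{m\bar\mu}$. For every $i$, we have $\sum_tc_t(i)\le10\sqrt{m\bar\mu}+10m$.
\end{lemma}

\begin{proof}
Let $Y_t^\lambda=\lambda^{-2}\sum_ip_t(i)\rho_t(i)^2y_t^\lambda(i)$. Replacing $\mu_t$ by $\mu_{t+1}$ adds $\lambda^{-2}\sum_ip_t(i)\rho_t(i)^2z_{t,i}z_{t,i}^\top$ to $A_t^\lambda$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
\[
\ln(1+Y_t^\lambda)\le\Psi_\lambda(\mu_{t+1},t-1)-\Psi_\lambda(\mu_t,t-1)\le\Psi_\lambda(\mu_{t+1},t)-\Psi_\lambda(\mu_t,t-1).
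\]
The right side telescopes. As $\phi(x)\le\ln(1+x)/\ln2$, we get $\sum_t\phi(Y_t^\lambda)\le\Psi_\lambda(\mu_{T+1},T)/\ln2$. Now average Lemma~\ref{lem:entry} over $i\sim p_t$, use the concavity of $\phi$, and sum over $t$. With Lemma~\ref{lem:scales}, this gives the first claim.

For the second, put $\mu=\mu_{T+1}+me_i$. Then $x_\lambda(\mu_t+me_i,t)\le x_\lambda(\mu,t)$ for all $t$. By \eqref{eq:psi} and Lemma~\ref{lem:scales},
\[
\sum_tc_t(i)\le\frac1{J\ln2}\sum_{\lambda\in\cS}\lambda\Psi_\lambda(\mu,T)\le10\sqrt{m(\bar\mu+m)}\le10\sqrt{m\bar\mu}+10m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:max} satisfies $\displaystyle\ \Reg\le12\ln N+\frac{87\gamma\sqrt{T\ln N}}J+\frac{J2^{J/2}\sqrt T}\gamma$.
\end{lemma}

\begin{proof}
Split $f_t=(\ell_t-\rho_t)+(\rho_t+8\eta c_t)$. Since $|h_t|\le1$, Pinsker's inequality gives
\[
\ip{\ell_t-\rho_t}{p_t-p}=\int h_t\,d(P_{t,p_t}-P_{t,p})\le\sqrt{2\KL(P_{t,p}\|P_{t,p_t})}\le B_{G_t}(p,p_t)+\frac1{2\kappa}.
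\]
We apply \eqref{eq:ent} to the second part, which is allowed because $\rho_t\ge-2$, $c_t\ge0$ and $\eta\le1/12$. As $c_t\le4$, we have $(\rho_t+8\eta c_t)^2\le2\rho_t^2+512\eta^2c_t\le2\rho_t^2+4c_t$ in each coordinate. For a best expert $i$, Lemma~\ref{lem:ftrl} now yields
\[
\Reg+8\eta\bar c-8\eta\sum_tc_t(i)\le\frac{\ln N}\eta+\frac T\kappa+2\eta\bar\mu+4\eta\bar c .
\]
Insert both bounds of Lemma~\ref{lem:sums}, the first in the form $-\bar c\le-\bar\mu+10\sqrt{m\bar\mu}$:
\[
\Reg\le\frac{\ln N}\eta+\frac T\kappa+\eta\big(-2\bar\mu+120\sqrt{m\bar\mu}+80m\big)\le\frac{\ln N}\eta+\frac T\kappa+1880\,\eta m .
\]
The claim follows from the values of $\eta$, $m$ and $\kappa$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Corollary~\ref{cor:pi} and the trivial bound $2T$ give $V(\cB_\gamma)=O(\delta T)$. It remains to prove $V(\cB_\gamma)=O(n+\delta\sqrt{nT})$. The generic bound $O(\sqrt{nT})$ suffices if $n=T$, if $\delta=1$, or if $n$ is below a universal constant.

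In the remaining case, $\ln N\le2n$ and $\delta=\gamma/\Lambda$. Take $J=\lceil\Lambda/2\rceil$, so that $2^J\le4\sqrt n$. For large $n$ we have $\gamma^2T\ge n\ge8J^22^J$, so Lemma~\ref{lem:alg} applies. Its first two terms are $O(n+\delta\sqrt{nT})$. The third is at most $2\Lambda n^{1/4}\sqrt T=O(\sqrt{nT}/\Lambda)$.
\end{proof}

\section{Online Learning for Approximately Low-Rank Losses}\label{sec:width}

For a profile $w$, define
\[
\Gamma(w)=\max_{1\le k\le n}\ \min_{1\le j\le k}\ \sqrt{jk}\;w_{j-1}\ \in[1,\sqrt n].
\]

\begin{theorem}[\textbf{Regret for Every Profile}]\label{thm:width}
There are universal constants $c,C>0$ such that for all $N$, $T$ and $w$,
\[
c\,\Lambda^{-3/2}\,\Gamma(w)\sqrt T\ \le\ V(\cW_w)\ \le\ C\,\Lambda^{5/2}\,\Gamma(w)\sqrt T .
\]
One algorithm, which knows only $N$ and $T$, attains the upper bound for all $w$ simultaneously.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lb}.

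\subsection{Proof of the Upper Bound in Theorem~\ref{thm:width}}

\begin{lemma}\label{lem:john}
Let $f_1,\dots,f_m\in[-1,1]^N$ span a space of dimension at most $d$. For $\lambda>0$ put
\[
x_t=\min_{a\in\R^{t-1}}\Big\{\|a\|_2^2+\lambda^{-2}\Big\|f_t-\sum_{s<t}a_sf_s\Big\|_\infty^2\Big\}.
\]
Then $\sum_{t\le m}\log_2(1+x_t)\le d\log_2(1+m/\lambda^2)$.
\end{lemma}

\begin{proof}
We may assume that the dimension equals $d\ge1$. By John's theorem, the span carries a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt d\|f\|_\infty$. By \eqref{eq:schur}, $\prod_t(1+x_t)\le\det(I+\lambda^{-2}\mathrm{Gr}_m)$. The Gram matrix has rank $d$ and trace at most $md$, so the determinant is at most $(1+m/\lambda^2)^d$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $L\in\cW_w$, $\Gamma\ge\Gamma(w)$, $k\in[n]$ and $\theta=8\Gamma\sqrt{\Lambda/k}$. Any sequence of columns of $L$, each at $\ell_\infty$ distance more than $\theta$ from the span of its predecessors, has fewer than $2k\Lambda$ terms.
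\end{lemma}

\begin{proof}
Choose $j\le k$ with $\sqrt{jk}\,w_{j-1}\le\Gamma$, and suppose that such a sequence has $m=2j\Lambda$ terms. Write them as $2f_t+r_t$, where the $f_t$ span a space of dimension less than $j$ and $\|r_t\|_\infty\le w_{j-1}$. Then $\|f_t\|_\infty\le1$ and $w_{j-1}\sqrt m\le\theta/4$.

Apply Lemma~\ref{lem:john} with $\lambda=\theta/4$. If $x_t\le1$ with minimizer $a$, then the distance from the $t$th term to the span of its predecessors is at most
\[
2\lambda+w_{j-1}(1+\|a\|_1)\le\theta/2+2w_{j-1}\sqrt m\le\theta .
\]
So $x_t>1$ for all $t$. Since $m/\lambda^2=jk/(2\Gamma^2)\le n^2$, Lemma~\ref{lem:john} gives $m\le j\log_2(1+n^2)<2j\Lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:width}]
Suppose first that a number $\Gamma\ge\Gamma(w)$ is known.

\emph{The algorithm.} Let $l^*=\lfloor\log_2n\rfloor\le\Lambda-2$. For $l=0,\dots,l^*$, put $\theta_l=8\Gamma\sqrt{\Lambda/2^l}$ and maintain a subspace $W^l\subseteq\R^N$, initially $\{0\}$. After observing $\ell_t$, add it to the spanning set of each $W^l$ from which its $\ell_\infty$ distance exceeds $\theta_l$. Then choose $g_t^l\in W^l$ with $\|\ell_t-g_t^l\|_\infty\le\theta_l$. With $g_t^{-1}=0$, define
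\[
f_t^l=\frac{g_t^l-g_t^{l-1}}{3\theta_l}\in[-1,1]^N,\qquad\text{so that}\qquad
\Big\|\ell_t-\sum_l3\theta_lf_t^l\Big\|_\infty\le\theta_{l^*}.
\]
Play \eqref{eq:ftrl} on the losses $\ell_s$, with $\eta$ chosen below and
\[
G_t(p)=\frac B{2\sqrt T}\sum_l\sum_{s<t}\ip{f_s^l}p^2,\qquad B=42\,\Gamma\Lambda^{3/2}.
\]
Each round requires at most $\Lambda$ linear programs and one convex program.

\emph{Analysis.} By Lemma~\ref{lem:greedy}, $\dim W^l\le2^{l+1}\Lambda$ throughout. So $f_1^l,\dots,f_T^l$ span a space of dimension at most $3\cdot2^l\Lambda$. Let $x_t^l$ be the numbers of Lemma~\ref{lem:john} for this sequence and $\lambda=\sqrt{T/n}\ge1$. The choice $a=0$ shows that $x_t^l\le1$. Hence $\sum_tx_t^l\le3\cdot2^l\Lambda\log_2(1+n)\le3\cdot2^l\Lambda^2$, and the numbers $b_t^l=3\theta_l\sqrt{x_t^l}$ satisfy
\[
\sum_t(b_t^l)^2\le1728\,\Gamma^2\Lambda^3\le B^2 .
\]
For $v=p_t-p$, the definition of $x_t^l$ gives
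\[
3\theta_l\ip{f_t^l}v\le b_t^l\Big(\sum_{s<t}\ip{f_s^l}v^2\Big)^{1/2}+\lambda b_t^l\|v\|_1 .
\]
Sum over $l$ and use the AM--GM inequality. With $\alpha_t=\theta_{l^*}+\lambda\sum_lb_t^l$, we obtain
\[
\ip{\ell_t}v-B_{G_t}(p,p_t)\le\frac{\sqrt T}{2B}\sum_l(b_t^l)^2+\alpha_t\|v\|_1 .
\]
Since $G_{T+1}\le\Lambda B\sqrt T/2$, Lemma~\ref{lem:ftrl} yields
\[
\Reg\le\Lambda B\sqrt T+\frac{\ln N}\eta+\sum_t\sup_p\Big\{\alpha_t\|p_t-p\|_1-\frac1\eta\KL(p\|p_t)\Big\}.
\]
We have $\theta_{l^*}\le B/\sqrt n$, so the triangle inequality gives $(\sum_t\alpha_t^2)^{1/2}\le Q:=\Lambda B\sqrt{T/n}$.

If $n<T$, take $\eta=\sqrt{2\ln N}/Q$. By Pinsker's inequality, the last two terms sum to at most $(\ln N)/\eta+\eta Q^2/2\le2Q\sqrt n$. If $n=T$, take $\eta=\infty$. They then sum to at most $2\sum_t\alpha_t\le2Q\sqrt n$. In both cases,
\[
\Reg\le3\Lambda B\sqrt T=126\,\Gamma\Lambda^{5/2}\sqrt T .
\]

Finally, the algorithm is well defined on every loss sequence. Run it for each $\Gamma\in\{1,2,4,\dots,2^{\Lambda-1}\}$ and combine the copies by exponential weights. One of these values lies in $[\Gamma(w),2\Gamma(w)]$, and combining adds $O(\sqrt{T\ln\Lambda})$ to the regret.
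\end{proof}

\begin{remark}\label{rem:known}
If the approximating subspaces are known, we can take $W^l$ to be the given subspace of dimension at most $2^l-1$. The same analysis then applies with $\max_{k\le n}\sqrt k\,w_{k-1}$ in place of $\Gamma(w)$.
\end{remark}

\subsection{Applications of Theorem~\ref{thm:width}}

In both corollaries, $\widetilde\Theta$ hides a factor between $c\Lambda^{-3/2}$ and $C\Lambda^{5/2}$.

\begin{corollary}[Approximate Rank]\label{cor:rank}
For $d\ge1$ and $\epsilon\in[0,1]$, the minimax regret over loss matrices with $\epsilon_d(L)\le\epsilon$ is
\[
\widetilde\Theta\Big(\min\big\{\sqrt{nT},\ \sqrt{dT}+\epsilon\sqrt{dnT}\big\}\Big).
\]
\end{corollary}

\begin{proof}
Take $w_j=1$ for $j<d$ and $w_j=\epsilon$ for $j\ge d$. The inner minimum in $\Gamma(w)$ equals $\sqrt k$ for $k\le d$, and $\sqrt k\min\{1,\epsilon\sqrt{d+1}\}$ for $k>d$.
\end{proof}

For example, let $T\ge\log_2N$, $d=\lceil\sqrt n\rceil$ and $\epsilon=n^{-1/4}$. The i.i.d.\ bound of \citet{HKLM} is $O(n^{1/4}\sqrt T)$, whereas an adversary can force regret $\Omega(\sqrt{nT}/\Lambda^{3/2})$.

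\begin{corollary}[Polynomial Decay]
Let $w_j=(j+1)^{-\beta}$. Then $V(\cW_w)$ is $\widetilde\Theta(\sqrt{nT})$ for $0\le\beta\le\frac12$, is $\widetilde\Theta(n^{1-\beta}\sqrt T)$ for $\frac12\le\beta\le1$, and is $\widetilde\Theta(\sqrt T)$ for $\beta\ge1$.
\end{corollary}

\begin{proof}
The inner minimum in $\Gamma(w)$ equals $\min\{k^{1/2},k^{1-\beta}\}$.
\end{proof}

At $\beta=\frac12$, a learner who knows the subspaces has regret $\widetilde O(\sqrt T)$ by Remark~\ref{rem:known}. A learner who does not know them gains at most a power of $\Lambda$ over exponential weights.

\section{Lower Bounds}\label{sec:lb}

For $k\le n$, define the $(k+1)\times k$ matrices
\[
U_k(\tau,j)=\1[j<\tau],\qquad S_k(\tau,j)=\1[j<\tau]-\1[j=\tau].
\]
We first show that copies of $S_k$ force large regret. We then fit $S_k$ into each class.

\begin{theorem}[\textbf{Generic Lower Bound}]\label{thm:lb}
Let $k\in[n]$ and $\theta\in(0,1]$. Every learner has regret at least $\theta\sqrt{kT}/2$ on some $N\times T$ matrix obtained from $\theta S_k$ by repeating and reordering rows and columns, and multiplying columns by $0$ or $\pm1$.
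\end{theorem}

\begin{proof}
Index the experts by strings $i\in\{\pm1\}^k$, with repetitions. Form $k$ consecutive blocks of $b=\lfloor T/k\rfloor\ge T/(2k)$ rounds, and use zero losses afterwards. Let $\xi_t$ be independent uniform signs. In block $j$, set
\[
\ell_t(i)=\theta\,\xi_t\,i_j\,\1[i_1=\sigma_1,\dots,i_{j-1}=\sigma_{j-1}].
\]
At the end of the block, choose $\sigma_j\in\{\pm1\}$ so that $\sigma_j\sum\xi_t=-|\sum\xi_t|$, where the sums run over the block.

The learner's expected loss is zero. By Khintchine's inequality, expert $\sigma$ has expected loss at most $-\theta k\sqrt{b/2}\le-\theta\sqrt{kT}/2$. Finally, let $\tau(i)$ be the first position at which $i$ and $\sigma$ differ, with $\tau(\sigma)=k+1$. In block $j$ we have $\ell_t(i)=\theta\xi_t\sigma_jS_k(\tau(i),j)$, so $L$ has the stated form.
\end{proof}

\begin{lemma}\label{lem:tri}
For $k\le n$ we have $\|U_k\|_{\max}\le\Lambda-1$ and $\|S_k\|_{\max}\le\Lambda$. There is a universal $C_0\ge1$ such that $\epsilon_{j-1}(S_k)\le C_0\Lambda^{3/2}/\sqrt j$ for all $j\ge1$.
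\end{lemma}

\begin{proof}
The binary expansion of $\tau-1$ partitions $\{1,\dots,\tau-1\}$ into at most $\Lambda-1$ dyadic intervals. Let $u_\tau$ be the indicator vector of this set of intervals. Let $v_j$ indicate the dyadic intervals of length at most $k$ that contain $j$, of which there are at most $\Lambda-1$. Then $U_k(\tau,j)=\ip{u_\tau}{v_j}$, which proves the first bound. The matrix with entries $\1[j=\tau]$ has max norm $1$, which proves the second.

Thus $S_k/\Lambda$ is a matrix of inner products among $2k+1$ vectors in the unit ball. By the Johnson--Lindenstrauss lemma, for each $r\ge1$ these vectors can be mapped to $\R^r$ with every inner product changed by $O(\sqrt{\ln(2k+1)/r})$. (When this bound exceeds $1$, use the zero map.) Taking $r=j-1$ proves the last claim for $j\ge2$. For $j=1$ it holds because $\epsilon_0(S_k)=1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:width}]
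Let $k$ attain the maximum in $\Gamma(w)$, and put $\theta=\Gamma(w)/(C_0\Lambda^{3/2}\sqrt k)\le1$. For $j\le k$, Lemma~\ref{lem:tri} gives $\epsilon_{j-1}(\theta S_k)\le\Gamma(w)/\sqrt{jk}\le w_{j-1}$. For $j>k$ this error is zero, because $S_k$ has $k$ columns. So all the matrices in Theorem~\ref{thm:lb} belong to $\cW_w$, and $V(\cW_w)\ge\Gamma(w)\sqrt T/(2C_0\Lambda^{3/2})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Theorem~\ref{thm:lb} with $k=n$ and $\theta=\delta$, together with Lemma~\ref{lem:tri}, gives $V(\cB_\gamma)\ge\delta\sqrt{nT}/2$. It therefore suffices to prove that
\[
V(\cB_\gamma)\ge\tfrac1{16}\min\{\delta T,n\}.
\]

Index the experts by $\{\pm1\}^n$, draw $\sigma$ uniformly from this set, and define $\tau(i)$ as before. Let $\zeta_t$ be independent Bernoulli variables of mean $\delta$, and put $k_t=\sum_{s<t}\zeta_s$. Call round $t$ \emph{active} if $k_t<n$. The losses are zero in inactive rounds. In active rounds they are
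\[
\ell_t(i)=\frac{\zeta_t}2\,\1[\tau(i)=k_t+1]+\frac\delta2\,\1[\tau(i)\le k_t].
\]
The first term defines a matrix of max norm at most $\frac12$. The second is built from $\frac\delta2U_n^\top$, so its max norm is at most $\delta\Lambda/2\le\gamma/2$. Hence $L\in\cB_\gamma$.

Expert $\sigma$ has zero loss. The losses before an active round $t$ are determined by $\zeta_1,\dots,\zeta_{t-1}$ and $\sigma_1,\dots,\sigma_{k_t}$. Given these, an expert with $\tau(i)\le k_t$ has loss $\delta/2$, and any other expert has expected loss $\delta/4$. So the expected regret is at least $\delta/4$ times the expected number of active rounds.

Let $T'=\min\{T,\lfloor n/\delta\rfloor\}\ge\frac12\min\{T,n/\delta\}$. By Markov's inequality, round $t\le T'$ is inactive with probability at most $\delta(t-1)/n\le(t-1)/T'$. The expected number of active rounds is thus at least $T'/2$, and the expected regret is at least $\delta T'/8$.
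\end{proof}

\section{Conclusion}

Exact low rank remains useful to a learner who cannot see the subspace, but its two standard relaxations lose much of their value. Over long horizons, a hidden embedding by unit vectors saves exactly a factor of order $\ln\ln N$ over exponential weights. Entrywise noise around a hidden $d$-dimensional subspace costs about $\sqrt d$ times as much as noise around a known one.

Theorem~\ref{thm:width} leaves a gap of $\Lambda^4$. Part of it comes from the approximate rank of triangular matrices, for which we use only the random projection bound. The learner in Theorem~\ref{thm:convex} is obtained from the minimax theorem, and an explicit strategy attaining the exact value would be of interest.

\appendix

\section{Proof of Lemma~\ref{lem:ftrl}}\label{app}

Let $F_t$ be the objective in \eqref{eq:ftrl}, and put $D_t(p)=\frac1\eta\KL(p\|p_t)+B_{G_t}(p,p_t)$. If $\eta<\infty$, the entropy term forces $p_t$ to have full support. So in all cases $F_t$ is differentiable at $p_t$, and first-order optimality gives $F_t(p)\ge F_t(p_t)+D_t(p)$. Since $G_{t+1}\ge G_t$,
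\[
F_{t+1}(p_{t+1})-F_t(p_t)\ge\ip{f_t}{p_{t+1}}+D_t(p_{t+1})\ge\ip{f_t}{p_t}-\sup_p\big\{\ip{f_t}{p_t-p}-D_t(p)\big\}.
\]
Sum over $t$. The first claim follows from $F_1(p_1)\ge0$ and
\[
F_{T+1}(p_{T+1})\le F_{T+1}(e_i)=\sum_tf_t(i)+\frac{\ln N}\eta+G_{T+1}(e_i).
\]

The maximum over $p$ of the left side of \eqref{eq:ent} is $\ip gq+\frac1\eta\ln\sum_iq(i)e^{-\eta g(i)}$. The second claim follows from $\ln x\le x-1$ and from $e^{-x}\le1-x+x^2$ for $x\ge-1$. \qed

\end{document}
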